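# Prescribed-Time Nash Equilibrium Seeking with Bounded Inputs by Well-Posed Algorithms: Analyticity Suffices, Strict Monotonicity Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prescribed-time Nash equilibrium (NE) seeking uses gains that diverge at a deadline. This paper determines when the players' inputs can nevertheless stay bounded. Costs are convex in each player's own action, and an NE is assumed to exist. The players have exact partial gradients, a common clock and a strongly connected digraph. An algorithm is called well posed if, before the deadline, the actions depend uniformly continuously on the pseudo-gradient among games with common Lipschitz and size bounds.

First, one fully distributed algorithm is shown to reach an NE at the deadline, with bounded $C^\infty$ inputs, in every real-analytic game. It searches exhaustively and needs no monotonicity, growth or uniqueness assumption. A gradient-type algorithm suffices for analytic games that are also monotone and Lipschitz. Second, a class of Lipschitz games admits a well-posed algorithm with bounded inputs if and only if it is a countable union of subclasses that have a uniformly continuous NE selection. Third, smooth strictly monotone games violate this criterion, so no well-posed algorithm solves all of them even with inputs in $L^p$, $p>1$. The exponent is sharp: $L^1$ inputs are attainable in all locally Lipschitz games with a convex NE set. All input bounds depend on the game.

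**Index Terms**—Noncooperative game, NE seeking, prescribed-time convergence, fully distributed algorithm, bounded input.

## I. Introduction

In distributed NE seeking, each player knows only its own cost and learns about the others through a network [2], [3]. Feng and Hu [1] added two requirements. The equilibrium must be reached at a time $T$ chosen by the user, and no constant of the game or the graph may be used for tuning. On a fixed connected graph, they met both for strongly monotone Lipschitz games by combining adaptive edge weights with the gain $c+1/(T-t)$. They also asked that the control signal be smooth and bounded.

*Related literature:* Diverging gains with bounded inputs were developed for regulation in [4]. For games, [5] studies fixed-time seeking, and [6] treats prescribed-time seeking in switching strongly monotone games. An adaptive design for constrained games appears in [7], and generalized equilibria are considered in [8]. To our knowledge, the guarantees in this line of work rest on monotonicity or potential structure. The limitations found in [9] concern the robustness and performance of a particular family of time-varying controllers.

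*Research gap:* A change of time compresses any convergent dynamics into $[0,T)$. Much of the substance of a prescribed-time theorem therefore lies in its input bound. The bound in [1, Theorem 2] concerns the signal before it is multiplied by the diverging gain. The velocity itself can be unbounded, as Example 1 shows. We know of no result that separates the games in which such a defect can be repaired from those in which it cannot. ***What is needed is an exact description of the classes of games that admit prescribed-time seeking with bounded inputs, together with a fully distributed design for each such class.***

The contributions are as follows.

- One fully distributed algorithm has bounded $C^\infty$ inputs in every game that has an NE and a continuous subanalytic pseudo-gradient (Theorem 2). For monotone Lipschitz analytic games, a regularized version of the dynamics in [1] already has bounded inputs (Theorem 1).

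- For classes of Lipschitz games and well-posed algorithms, a necessary and sufficient condition is obtained (Theorem 3). Whatever a centralized algorithm solves with $L^p$ inputs, $p>1$, a finite-dimensional fully distributed algorithm solves with $C^\infty$ inputs.

- The condition fails for smooth strictly monotone games (Theorem 4). At $p=1$, convexity of the NE set suffices for locally Lipschitz games, whereas smoothness alone does not (Theorem 5).

**Table I.** Does one well-posed algorithm solve every game in the class that has an NE?

| Pseudo-gradient | Bounded input | $L^p$ input, some $p>1$ | $L^1$ input |
|---|---|---|---|
| Real-analytic | Yes | Yes | Yes |
| $C^\infty$, Lipschitz, strictly monotone | No | No | Yes |
| $C^\infty$, Lipschitz (two players, planar actions) | No | No | No |

Section II collects the tools and Section III states the problem. Section IV contains the designs and proofs. Sections V and VI give examples and conclusions.

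## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\tanh$ acts componentwise. In estimates, $c$ and $C$ are positive constants that may change from line to line. They may depend on the game, the graph, $T$ and the initial state.

Locally uniform convergence of continuous maps $\mathbb R^n\to\mathbb R^n$ is metrized by
$$d(F,G)=\sum_{r\ge1}2^{-r}\min\Big\{1,\max_{\|x\|\le r}\|F(x)-G(x)\|\Big\}.$$
Let $\mathcal X_m$ be the set of $m$-Lipschitz maps with $\|F(0)\|\le m$. It is compact by the Arzelà–Ascoli theorem. "Lipschitz" means globally Lipschitz unless stated otherwise.

### B. Monotone and Subanalytic Maps

A map $F$ is monotone if $(x-y)^\top(F(x)-F(y))\ge0$ for all $x,y$. It is strictly monotone if the inequality is strict for $x\ne y$, and strongly monotone if $F-\varepsilon I$ is monotone for some $\varepsilon>0$. The zero set of a continuous monotone map is closed and convex.

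A continuous map is subanalytic if its graph is a subanalytic set [14]. This class contains the real-analytic maps and the continuous semialgebraic maps. It is closed under sums, products and composition. It also contains the distance to the zero set of any of its members, when that set is nonempty.

**Lemma 1** ([14, Theorem 6.4], [15]).

1. *(Łojasiewicz)* Let $f,g$ be continuous subanalytic functions on a closed ball, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|\le C|f|^\theta$ on that ball for some $\theta>0$.
2. *(Puiseux)* A bounded function on $(0,1]$ whose graph is subanalytic in $\mathbb R^2$ is, for small $\epsilon$, a convergent power series in $\epsilon^{1/m}$ for some integer $m\ge1$.

### C. Graph Theory

Let $a_{ij}=1$ if player $i$ hears player $j\neq i$, and $a_{ij}=0$ otherwise. Let $\mathcal L$ be the Laplacian and $\mathbf L=\mathcal L\otimes I_n$.

**Assumption 1.** The digraph is fixed and strongly connected.

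Split $\mathbb R^n$ into blocks of sizes $n_1,\dots,n_N$. The matrix $\mathcal R_i$ extracts block $i$, and $\mathcal R=\operatorname{diag}(\mathcal R_1,\dots,\mathcal R_N)$. For $\mathbf h=\operatorname{col}(h^1,\dots,h^N)\in\mathbb R^{Nn}$, write $h^i_j=\mathcal R_jh^i$.

**Lemma 2.** Under Assumption 1, there is an inner product on $\mathbb R^{Nn}$ such that
$$\langle\mathbf h,\mathcal R^\top v\rangle_*=(\mathcal R\mathbf h)^\top v,\qquad \langle\mathbf h,\mathbf L\mathbf h\rangle_*\ge c\|\mathbf h-1_N\otimes\mathcal R\mathbf h\|^2.$$

*Proof.* Take a positive vector $\pi$ with $\pi^\top\mathcal L=0$, and put $\langle\mathbf h,\mathbf g\rangle_*=\sum_{i,j}(\pi_i/\pi_j)(h^i_j)^\top g^i_j$. The identity is immediate. Moreover,
$$\langle\mathbf h,\mathbf L\mathbf h\rangle_*=\frac12\sum_j\pi_j^{-1}\sum_{i,l}\pi_ia_{il}\|h^i_j-h^l_j\|^2 .$$
By connectivity, this is at least $c\sum_{i,j}\|h^i_j-h^j_j\|^2$. ∎

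## III. Problem Formulation

### A. Noncooperative Game over a Network

Player $i$ has action $x_i\in\mathbb R^{n_i}$, dynamics $\dot x_i=u_i$ and cost $J_i(x)$. It can evaluate $F_i=\nabla_{x_i}J_i$ at any point. We identify a game with its pseudo-gradient $F=\operatorname{col}(F_1,\dots,F_N)$. The following holds throughout.

**Assumption 2.** Each $J_i$ is convex and differentiable in $x_i$, the map $F$ is continuous, and an NE exists.

The NE set is then $Z(F)=F^{-1}(0)$.

### B. Main Objective

An *algorithm* on a class $\mathcal C$ of games, with its initial state fixed, is any rule assigning to each $F\in\mathcal C$ a locally absolutely continuous path $x(\cdot;F)$ on $[0,T)$. It *solves* $F$ if $x(T;F):=\lim_{t\to T}x(t;F)$ exists and lies in $Z(F)$. We set $u=0$ for $t\ge T$, so that the NE is maintained. The input is *smooth* if this extension is $C^\infty$ on $[0,\infty)$. A smooth input is bounded.

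**Definition 1.** An algorithm is *well posed* on $\mathcal C$ if, for every $t<T$ and every $m$, the map $F\mapsto x(t;F)$ is uniformly continuous on $\mathcal C\cap\mathcal X_m$.

An algorithm is *fully distributed* if player $i$ uses only $F_i$, its own state, its in-neighbors' states, $t$, $T$ and $\mathcal R_i$. As in [1], the matrix $\mathcal R_i$ reveals the dimension $n$.

**Problem 1.** Determine the classes of games that a well-posed algorithm can solve with bounded inputs, and solve them in a fully distributed way.

**Remark 1.** Consider an ordinary differential equation whose right-hand side is continuous in time, the state, and finitely many values of $F$ taken at points that depend continuously on time and state. Suppose that its solution exists uniquely on $[0,T)$ for every $F$ in the closure of each $\mathcal C\cap\mathcal X_m$. Continuous dependence [16, Chapter II] and compactness then give well-posedness. This covers the fixed-graph algorithms of [1] and both designs below. Definition 1 also permits centralized algorithms with infinite memory.

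## IV. Prescribed-Time NE Seeking with Bounded Inputs

### A. Gradient-Type Design for Monotone Games

As in [1], [3], player $i$ keeps an estimate $\mathbf x^i\in\mathbb R^n$ whose $i$th block is its action. We add a vanishing Tikhonov term, a standard device for monotone games [10].

***Regularized design:*** with $s=t/(T-t)$, let
$$\dot{\mathbf x}^i=-\dot s\,e^{5s}\Big[\mathcal R_i^\top\big(F_i(\mathbf x^i)+e^{-s}\mathcal R_i\mathbf x^i\big)+e^{2s}\sum_ja_{ij}(\mathbf x^i-\mathbf x^j)\Big].\tag{1}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $F$ be monotone, Lipschitz and $C^2$. From every initial state, all estimates in (1) converge to the least-norm NE as $t\to T$. If $F$ is also subanalytic or strongly monotone, then
$$\|\dot{\mathbf x}(t)\|\le Ce^{-c/(T-t)},\qquad 0\le t<T.$$

*Proof.* Solutions exist on $[0,T)$ because $F$ is Lipschitz. Put $\epsilon=e^{-s}$, and let primes denote derivatives in $s$.

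*The regularized equilibrium.* Let $z(s)$ be the zero of $F+\epsilon I$, and let $x^*$ be the least-norm NE. Monotonicity gives $z^\top(z-x^*)\le0$, so $\|z\|\le\|x^*\|$. Every cluster point of $z$ is an NE, and hence $z\to x^*$. Implicit differentiation gives
$$(DF+\epsilon I)z'=\epsilon z,\qquad (DF+\epsilon I)z''=2\epsilon z'-\epsilon z-D^2F[z',z'].\tag{2}$$
Since $\|(DF+\epsilon I)^{-1}\|\le1/\epsilon$, we have $z'=O(1)$ and $z''=O(\epsilon^{-1})$.

*The tracking error.* Let $\mathbf z=1_N\otimes z$, $\mathbf F(\mathbf x)=\operatorname{col}(F_i(\mathbf x^i))$ and
$$A_s(\mathbf x)=\mathcal R^\top(\mathbf F(\mathbf x)+\epsilon\mathcal R\mathbf x)+\epsilon^{-2}\mathbf L\mathbf x.$$
Then $\mathbf x'=-\epsilon^{-5}A_s(\mathbf x)$ and $A_s(\mathbf z)=0$.

For any $\mathbf h$, put $\bar h=\mathcal R\mathbf h$ and $\mathbf g=\mathbf h-1_N\otimes\bar h$. The Lipschitz property gives $\|\mathbf F(\mathbf z+\mathbf h)-F(z+\bar h)\|\le C\|\mathbf g\|$. By monotonicity and Lemma 2, for all large $s$ and all $\mathbf h$,
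$$\langle\mathbf h,A_s(\mathbf z+\mathbf h)\rangle_*\ge\epsilon\|\bar h\|^2-C\|\bar h\|\|\mathbf g\|+c\epsilon^{-2}\|\mathbf g\|^2\ge c\epsilon\|\mathbf h\|_*^2.\tag{3}$$
Thus $\mathbf e=\mathbf x-\mathbf z$ satisfies $D^+\|\mathbf e\|_*\le-c\epsilon^{-4}\|\mathbf e\|_*+C$, where $D^+$ is the upper right derivative. Comparison with a large multiple of $\epsilon^4$ gives $\mathbf e=O(\epsilon^4)$. This proves convergence.

*The velocity.* Let $M=DA_s(\mathbf z)$ and $\mathbf w=\mathbf x'-\mathbf z'$. Differentiating the dynamics and using $M\mathbf z'+\partial_sA_s(\mathbf z)=0$ gives
$$\mathbf w'=-\epsilon^{-5}M\mathbf w+5\mathbf x'-\mathbf z''-\epsilon^{-5}\big[(DA_s(\mathbf x)-M)\mathbf x'+\partial_sA_s(\mathbf x)-\partial_sA_s(\mathbf z)\big].$$
Linearizing (3) yields $\langle\mathbf w,M\mathbf w\rangle_*\ge c\epsilon\|\mathbf w\|_*^2$. Also, $DA_s(\mathbf x)-M=O(\|\mathbf e\|)$, and $\partial_sA_s$ is linear with norm $O(\epsilon^{-2})$. Therefore
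$$D^+\|\mathbf w\|_*\le-(c\epsilon^{-4}-C\epsilon^{-1})\|\mathbf w\|_*+C\epsilon^{-3},$$
and comparison gives $\mathbf w=O(\epsilon)$.

If $F$ is strongly monotone, (2) gives $z'=O(\epsilon)$. If $F$ is subanalytic, the graph of $z$ as a function of $\epsilon\in(0,1]$ is bounded and subanalytic, so Lemma 1 gives $z'=O(\epsilon^{1/m})$. In both cases $\mathbf x'=O(e^{-cs})$. The claim follows from $\dot s=(1+s)^2/T$ and $1+s=T/(T-t)$. ∎

### B. Fully Distributed Design without Monotonicity

A *sampling rule* is a map of the form
$$\Psi(F)=\psi\big(\tanh F(\xi_1),\dots,\tanh F(\xi_M)\big),$$
where $\xi_1,\dots,\xi_M$ are fixed points and $\psi:[-1,1]^{nM}\to\mathbb R^n$ is continuous. The next design follows any sequence of sampling rules with a fixed number of states.

***Cascade design:*** player $i$ has auxiliary states $y^i\in\mathbb R^n$, $\rho_i\in\mathbb R$ and $q_i\in\mathbb R^{n_i}$, all initially zero. It runs
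$$\begin{aligned}
\dot y^i&=-\kappa(t)\Big[\sum_ja_{ij}(y^i-y^j)+\mathcal R_i^\top\big(\mathcal R_iy^i-\tanh F_i(\xi(t))\big)\Big],\\
\dot\rho_i&=-\beta_1(t)\rho_i+\alpha(t)^\top y^i,\\
\dot q_i&=-\beta_2(t)q_i+\mathcal R_ib(t)e^{\rho_i},\\
\dot x_i&=u_i=-\beta_3(t)(x_i-q_i).
\end{aligned}\tag{4}$$
The *schedule* consists of $\kappa,\beta_1,\beta_2,\beta_3\ge0$ and $\xi,\alpha,b\in\mathbb R^n$. These are $C^\infty$ functions on $[0,T)$, common to all players.

**Lemma 3.** For any sampling rules $\Psi_1,\Psi_2,\dots$ there is a schedule with the following properties for every game, every initial action and every digraph satisfying Assumption 1.

1. If $\sum_k\|\Psi_{k+1}(F)-\Psi_k(F)\|<\infty$, then $x(t)\to\lim_k\Psi_k(F)$ as $t\to T$, and $u\in L^1$.
2. If $\Psi_k(F)$ converges geometrically, then the input is also smooth.

*Proof.* Let $t_k=T(1-1/k)$. We construct the schedule successively on the stages $[t_k,t_{k+1})$.

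Each component of $y^i$ is pulled toward its neighbors' values or toward a number in $[-1,1]$, so it stays in $[-1,1]$. Hence $\rho_i(t_k)$ and $q_i(t_k)$ have bounds that depend only on the schedule before $t_k$.

Linear combinations of exponentials of linear functions form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, there are vectors $b_l,\alpha_{lm}\in\mathbb R^n$ such that
$$\widehat\Psi_k(F)=\sum_{l=1}^Lb_l\exp\Big(\sum_{m=1}^M\alpha_{lm}^\top\tanh F(\xi_m)\Big)$$
is within $e^{-k}$ of $\Psi_k(F)$ for all $F$.

Divide the first half of stage $k$ into finitely many slots. To *pulse* a coefficient with weight $w$ means to set it, on one slot, equal to $w$ times a nonnegative smooth bump of unit integral supported inside that slot. During that slot $\xi$ is constant and all other coefficients vanish. For a parameter $K>0$, first pulse $\beta_2$ with weight $K$. Then do the following for $l=1,\dots,L$.

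- Pulse $\beta_1$ with weight $K$.
- For $m=1,\dots,M$: move $\xi$ smoothly to $\xi_m$ while the other coefficients vanish, pulse $\kappa$ with weight $K$, and then pulse $\alpha$ with weight $\alpha_{lm}$.
- Pulse $b$ with weight $b_l$.

The pulses of $\beta_1$ and $\beta_2$ multiply $\rho_i$ and $q_i$, respectively, by $e^{-K}$. A pulse of $\alpha$ adds $\alpha_{lm}^\top y^i$ to $\rho_i$, and a pulse of $b$ adds $\mathcal R_ib_le^{\rho_i}$ to $q_i$. A pulse of $\kappa$ multiplies $\operatorname{col}(y^i-\tanh F(\xi_m))$ by
$$\exp\big(-K(\mathbf L+\mathcal R^\top\mathcal R)\big).$$
By Lemma 2, this matrix tends to zero as $K\to\infty$.

For given $n$ there are finitely many block structures and digraphs. Consequently the value $q^{(k)}$ of $\operatorname{col}(q_i)$ at the midpoint of the stage tends to $\widehat\Psi_k(F)$ as $K\to\infty$, uniformly over games and strongly connected digraphs. Fix $K$ so that
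$$\|q^{(k)}-\Psi_k(F)\|\le2e^{-k}.\tag{5}$$

On the second half of the stage, pulse $\beta_3$ with weight $1$, using a rescaled copy of one fixed bump. The action moves along a straight line toward $q^{(k)}$, and its distance from $q^{(k)}$ shrinks by the factor $e^{-1}$. With $\Delta_k=\|x(t_k)-q^{(k)}\|$, we obtain
$$\Delta_{k+1}\le e^{-1}\Delta_k+\|q^{(k+1)}-q^{(k)}\|.\tag{6}$$
During stage $k$, the action travels at most $\Delta_k$, and its derivative of order $r\ge1$ is $O(k^{2r}\Delta_k)$.

In case 1, (5) and (6) give $\sum_k\Delta_k<\infty$, which proves the claim. In case 2 they give $\Delta_k=O(e^{-ck})$, so every derivative of $x$ tends to zero at $T$. ∎

**Remark 2.** The auxiliary states can be given bounded velocities too. The vector $\zeta=(y,\rho,q)$ and its derivative are bounded by a smooth nondecreasing function $B(t)\ge1$ that depends only on the schedule. Let the players store $\eta\zeta$, where
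$$\eta(t)=\int_t^T\frac{T-r}{B(r)}\,dr.$$
The equations remain distributed, and $\|\frac{d}{dt}(\eta\zeta)\|\le(T-t)+(T-t)^2$. The probing point $\xi(t)$ is never played, and its speed need not be bounded.

**Theorem 2.** There is a schedule, depending only on $T$ and $n$, with the following property. Under Assumptions 1 and 2, algorithm (4) solves every game with a subanalytic pseudo-gradient, from every initial action, with a smooth input. The limit is the lexicographically smallest of the least-norm equilibria.

*Proof.* Let $f_0(x)=\|\tanh F(x)\|^2$ and $f_1(x)=\|x\|^2$, and let $f_2,\dots,f_{n+1}$ be the scalar coordinates of $x$. For stage $k$, define
$$w_j=\exp(k^{n+2-j})\quad(0\le j\le n+2),\qquad H_k=\sum_{j=0}^{n+1}w_jf_j.$$
Let $\Xi_k$ be the set of points of the lattice $\exp(-k^{n+3})\mathbb Z^n$ with norm at most $k$. Put
$$\omega_\xi=\max\Big\{0,\,1+\min_{\Xi_k}H_k-H_k(\xi)\Big\},\qquad \Psi_k(F)=\frac{\sum_{\xi\in\Xi_k}\omega_\xi\,\xi}{\sum_{\xi\in\Xi_k}\omega_\xi}.$$
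The denominator is at least $1$, so $\Psi_k$ is a sampling rule. By Lemma 3, it suffices to prove that $\Psi_k(F)$ converges geometrically to the stated NE.

Let $Z_0=Z(F)$, and let $Z_j$ be the set of minimizers of $f_j$ on $Z_{j-1}$. Then $Z_{n+1}=\{x^*\}$, where $x^*$ is the stated NE. With $g_j=f_j-f_j(x^*)$, we have
$$Z_j=\{g_0=\dots=g_j=0\},\qquad g_{j+1}\ge0\ \text{ on }Z_j\quad(j\le n).$$

For large $k$, the grid has a point within $\sqrt n\exp(-k^{n+3})$ of $x^*$. Lemma 1 gives $|g_j(x)|\le C\|x-x^*\|^\theta$ near $x^*$, so $\min_{\Xi_k}H_k\le H_k(x^*)+1$ for large $k$. Every $\xi$ with $\omega_\xi>0$ therefore satisfies
$$\sum_{j=0}^{n+1}w_jg_j(\xi)\le2.\tag{7}$$
Since $g_0\ge0$, division by $w_1$ gives $\|\xi\|^2-\|x^*\|^2\le2+n\|\xi-x^*\|$. All these points thus lie in a ball independent of $k$, on which every $g_j$ is bounded.

We prove by induction on $j\le n+1$ that, for some $\theta_j>0$, all large $k$ and all such $\xi$,
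$$w_jg_j(\xi)\ge-1,\qquad |g_j(\xi)|\le Cw_j^{-1/2},\qquad \operatorname{dist}(\xi,Z_j)\le Cw_j^{-\theta_j}.\tag{8}$$

The first inequality is clear for $j=0$. For $j\ge1$, the function $g_j$ is locally Lipschitz and nonnegative on $Z_{j-1}$. The induction hypothesis gives $w_jg_j(\xi)\ge-Cw_jw_{j-1}^{-\theta_{j-1}}$. The right-hand side tends to zero because $w_{j-1}=w_j^k$.

Next, each term of (7) with index below $j$ is at least $-1$, and each term with index above $j$ is at least $-Cw_{j+1}$. Hence $w_jg_j(\xi)\le Cw_{j+1}$. Since $w_{j+1}\le w_j^{1/2}$ for $k\ge2$, the second inequality follows.

It follows that $\sum_{l\le j}g_l(\xi)^2\le C/w_j$. Lemma 1, applied to this sum and to $\operatorname{dist}(\cdot,Z_j)$, gives the third inequality.

For $j=n+1$, (8) reads $\|\xi-x^*\|\le Ce^{-ck}$. The convex combination $\Psi_k(F)$ obeys the same bound. ∎

**Remark 3.** The proof uses only that $F$ is continuous, subanalytic and has a zero. Suppose that player $i$ is restricted to a nonempty closed convex semialgebraic set with projection $\Pi_i$. Replace $F_i$ by $x_i-\Pi_i(x_i-F_i(x))$. The zeros of the resulting map are the constrained equilibria, so Theorem 2 applies whenever one exists. This includes every finite game in mixed strategies. Using $\Pi_iq_i$ in the last line of (4) keeps a feasible initial action feasible.

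**Remark 4.** Theorem 2 establishes feasibility by exhaustive search and makes no claim of efficiency. Both designs tolerate finitely many switches of the graph if the last graph before $T$ is strongly connected, because the proofs use connectivity only for large $s$ or $k$. Networks that are only jointly connected are not covered.

### C. A Necessary and Sufficient Condition

**Definition 2.** A class $\mathcal S$ of games is *stable* if there is a uniformly continuous map $S:(\mathcal S,d)\to\mathbb R^n$ with $S(F)\in Z(F)$ for all $F\in\mathcal S$.

For example, the games in $\mathcal X_m$ with monotonicity constant at least $1/m$ form a stable class. The strongly monotone games of [1] are therefore a countable union of stable classes.

**Theorem 3.** Let $\mathcal C$ be a class of games with fixed action dimensions and Lipschitz pseudo-gradients, satisfying Assumption 2. The following are equivalent.

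- **(a)** Some well-posed algorithm solves every game in $\mathcal C$ with $u\in L^p(0,T)$ for some $p>1$, which may depend on the game.
- **(b)** $\mathcal C$ is a countable union of stable classes.
- **(c)** For some schedule, algorithm (4) solves every game in $\mathcal C$ with a smooth input, on every strongly connected digraph and from every initial action.

*Proof.* (c)⇒(a). Fix a digraph and an initial action, and apply Remark 1.

(a)⇒(b). Hölder's inequality gives $\|x(T;F)-x(t;F)\|\le\|u\|_{L^p}(T-t)^{1-1/p}$. Thus $\mathcal C$ is the union of the classes
$$\mathcal S_m=\big\{F\in\mathcal C\cap\mathcal X_m:\ \|x(T;F)-x(t;F)\|\le m(1-t/T)^{1/m}\ \text{for all }t<T\big\}.$$
On $\mathcal S_m$, the selection $x(T;\cdot)$ is a uniform limit of uniformly continuous maps. Hence $\mathcal S_m$ is stable.

(b)⇒(c). Intersect the stable classes with the sets $\mathcal X_m$, discard the empty ones and relabel. We obtain stable classes whose closures $\mathcal K_1,\mathcal K_2,\dots$ are compact. Each selection extends to a continuous map $S_j$ on $\mathcal K_j$. The identity $F(S_j(F))=0$ persists on $\mathcal K_j$, because convergence in $d$ is locally uniform.

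Define $S(F)=S_j(F)$, where $j$ is the first index with $F\in\mathcal K_j$. Put
$$\mathcal D_k=\bigcup_{j\le k}\big\{F\in\mathcal K_j:\ d(F,\mathcal K_l)\ge1/k\ \text{ for all }l<j\big\}.$$
This is a finite union of disjoint compact sets, and $S=S_j$ on the $j$th of them. Hence $S$ is continuous on $\mathcal D_k$. Every $F\in\mathcal C$ belongs to $\mathcal D_k$ for all large $k$.

The components of sampling rules form an algebra of continuous functions on $\mathcal D_k$ that contains the constants and separates points. By the Stone–Weierstrass theorem, some sampling rule $\Psi_k$ is within $e^{-k}$ of $S$ on $\mathcal D_k$. Then $\Psi_k(F)\to S(F)$ geometrically for every $F\in\mathcal C$, and Lemma 3 gives (c). ∎

**Remark 5.** The input bound must depend on the game, even for affine strongly monotone games. For a unit vector $v$, the games $\delta(x-v)$ and $\delta(x+v)$ approach each other as $\delta\to0^+$, while their equilibria remain $v$ and $-v$. A common input bound would keep their trajectories at distance at least $1$ at some fixed $t<T$. This contradicts well-posedness.

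### D. Impossibility for Smooth Strictly Monotone Games

**Theorem 4.**

1. Consider the $C^\infty$, $1$-Lipschitz, strictly monotone potential games whose NE lies in the closed unit ball. No well-posed algorithm solves each of them with $u\in L^p$ for some $p>1$.
2. Let the actions be scalar, and let $\mathcal M\subset\mathcal X_1$ be the compact set of monotone $1$-Lipschitz maps with a zero in the closed unit ball. For any well-posed algorithm on $\mathcal M$, the games that it solves with $u\in L^p$ for some $p>1$ form a meager subset of $\mathcal M$.

*Proof.* 1) Let $\mathcal P$ be the set of pairs $(z,h)$ such that

- $z\in[-1,1]$,
- $h\in C^\infty(\mathbb R,[0,1])$ equals $1$ outside $[-2,2]$, and
- $h$ vanishes to infinite order at $z$.

With convergence of $z$ and uniform convergence of each derivative of $h$, the space $\mathcal P$ is completely metrizable. For each $z$, choose $h_z$ with $(z,h_z)\in\mathcal P$ and $h_z>0$ away from $z$. In scalar coordinates, define
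$$F_{z,h}(x)=\Big(\int_z^{x_{(1)}}h,\ x_{(2)},\dots,x_{(n)}\Big).$$
This gives a continuous map from $\mathcal P$ to $\mathcal X_1$.

Let $\mathcal P_0$ consist of the pairs for which $h$ does not vanish identically on any open interval. It is a countable intersection of open sets, one for each rational interval. It is dense, because it contains $(z,(1-\delta)h+\delta h_z)$ for all $(z,h)\in\mathcal P$ and $0<\delta<1$. For a pair in $\mathcal P_0$, the game $F_{z,h}$ belongs to the stated class, and its unique NE is $(z,0,\dots,0)$.

Let $\mathcal S$ be stable and put $\mathcal Q=\{(z,h)\in\mathcal P_0:F_{z,h}\in\mathcal S\}$. We claim that $\mathcal Q$ is nowhere dense in $\mathcal P$. Suppose that its closure contains a nonempty open set $U$, and take $(z,h)\in U$.

Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ near $0$. Since $h$ vanishes to infinite order at $z$, the functions $h\cdot(1-\chi((\cdot-z)/r))$ converge to $h$ with all derivatives as $r\to0$. We may therefore assume that $h=0$ near $z$. Then, for some $z'\ne z$,
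$$(z',h)\in U,\qquad F_{z',h}=F_{z,h}.$$
Approximate both pairs from $\mathcal Q$. The distance between the corresponding games tends to zero, while the distance between their unique equilibria tends to $|z-z'|>0$. This contradicts stability and proves the claim.

By Baire's theorem, countably many such sets $\mathcal Q$ cannot cover $\mathcal P_0$. Condition (b) of Theorem 3 fails, and hence so does (a).

2) With scalar actions, every member of $\mathcal M$ is a pseudo-gradient: integrate $F_i$ in $x_i$. By Theorem 3, it suffices to show that stable subclasses are nowhere dense in $\mathcal M$.

Let $F\in\mathcal M$ have a zero $x^*$ in the unit ball. For $0<\delta<1/3$, put $r=\delta e^{-1/\delta}$. Let $\chi(x)$ be $1+\delta\log(\|x-x^*\|/\delta)$ truncated to $[0,1]$. Define
$$\phi(v)=\min\{\|v\|,\max\{0,2\|v\|-r\}\}\frac{v}{\|v\|},\qquad G(x)=(1-3\delta)\chi(x)F(x)+\delta\phi(x-x^*),$$
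with $\phi(0)=0$. The map $\phi$ is monotone and $2$-Lipschitz, and it is the identity for $\|v\|\ge r$. The map $G$ is locally Lipschitz, and almost everywhere
$$DG=(1-3\delta)\chi DF+(1-3\delta)F\nabla\chi^\top+\delta D\phi.$$
The middle term has norm at most $\delta$, because $\|F(x)\|\le\|x-x^*\|$. It vanishes wherever $D\phi\ne I$. Thus $DG+DG^\top\succeq0$ and $\|DG\|\le1$ almost everywhere, so $G\in\mathcal M$. Moreover, $G$ vanishes near $x^*$, and $G\to F$ as $\delta\to0$.

Suppose that the closure of a stable class contains a nonempty open set $U\subset\mathcal M$. Its selection extends to a continuous selection $S$ on $U$, and $U$ contains a map $G$ as above. Let $z$ be any zero of $G$ in the unit ball. For $0<\tau<1$, the game $(1-\tau)G+\tau(\cdot-z)$ lies in $\mathcal M$ and has the unique NE $z$. Letting $\tau\to0$ gives $S(G)=z$. There is more than one such $z$, which is a contradiction. ∎

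**Remark 6.** The games used in part 1 satisfy all the assumptions on costs in [1], with strict monotonicity in place of strong monotonicity. Algorithm (1) reaches their equilibria at time $T$, so it is the input bound that fails.

Well-posedness cannot be dropped. Applied coordinatewise, the discontinuous law $\dot x=-\operatorname{sgn}F(x)/(T-t)$ stops at the NE of these separable games before $T$. A design that computes the exact NE internally by an earlier deadline also falls outside Definition 1. In that case Theorem 4 applies to the internal estimate, provided that it is well posed before its own deadline.

### E. The Borderline Case of Integrable Inputs

**Theorem 5.**

1. There is a schedule, depending only on $T$ and $n$, such that under Assumptions 1 and 2, algorithm (4) solves with $u\in L^1$ every game for which $F$ is locally Lipschitz and $Z(F)$ is convex. Among locally Lipschitz games, this includes those that are monotone and those with a unique NE.
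2. Consider two players with actions in $\mathbb R^2$. If a well-posed algorithm solves all $C^\infty$ Lipschitz games satisfying Assumption 2, then $\int_0^T\|u\|\,dt=\infty$ for at least one of them.

*Proof.* 1) Write $Z=Z(F)$, and let $\mu$ be the uniform probability measure on the unit sphere. With $f_0$ as in the proof of Theorem 2, define
$$E_k(v)=\min_{x\in\mathbb R^n}\Big\{\tfrac12\|x-v\|^2+kf_0(x)\Big\},\qquad P_k=-n\int E_k(v)\,v\,d\mu(v).$$
We have $E_k\le E_\infty:=\frac12\operatorname{dist}(\cdot,Z)^2$. For $\|v\|=1$, the minimizers therefore lie in one fixed ball, and their cluster points as $k\to\infty$ lie in $Z$. Hence $E_k$ increases to $E_\infty$ on the sphere, and
$$\sum_k\|P_{k+1}-P_k\|\le n\int E_\infty\,d\mu<\infty.$$

Since $Z$ is closed and convex, $\nabla E_\infty(v)=v-\Pi_Zv$, where $\Pi_Z$ is the projection onto $Z$. By the divergence theorem, $\lim_kP_k$ is the average of $\Pi_Zv$ over the unit ball. This point belongs to $Z$.

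Restricting the minimum in $E_k$ to the grid $\Xi_k$ turns $P_k$ into a sampling rule $\Psi_k$. Since $f_0$ is locally Lipschitz, $\|\Psi_k(F)-P_k\|\le Ck\exp(-k^{n+3})$ for large $k$. These errors are summable, so part 1 of Lemma 3 applies.

2) Fix a unit vector $v\in\mathbb R^2$. For a smooth function $g\ge0$ with bounded gradient, consider
$$J_1=\tfrac12\|x_1-x_2\|^2,\qquad J_2=\tfrac12\|x_2-x_1-g(x_1)v\|^2.$$
The equilibria are the points $(z,z)$ with $g(z)=0$. Write $x(t;g)$ for the trajectory of the algorithm.

Start with $g_1=0$ and $\tau_0=0$. Given $g_j$, let $z_j=x_1(T;g_j)$, and choose $\tau_j\in(\tau_{j-1},T)$ with $\|x_1(\tau_j;g_j)-z_j\|\le2^{-j}$. Obtain $g_{j+1}$ by adding a nonnegative smooth bump that is positive exactly on the open disc of radius $1/j$ about $z_j$. Scale the bump down until

- it and its derivatives up to order $j$ are bounded by $2^{-j}$, and
- each of $x(\tau_1),\dots,x(\tau_j)$ changes by at most $2^{-j}$.

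Well-posedness permits the second requirement, because all these games lie in one set $\mathcal X_m$.

The limit $g$ is smooth and has bounded gradient. It has zeros, since the discs have finite total area. By continuity, $\|x_1(\tau_j;g)-z_j\|\le3\cdot2^{-j}$. Also $\|z_{j+1}-z_j\|\ge1/j$, because $g_{j+1}(z_{j+1})=0$. For the limit game, therefore,
$$\int_0^T\|u\|\,dt\ge\sum_j\Big(\frac1j-6\cdot2^{-j}\Big)=\infty.\qquad∎$$

**Remark 7.** Several ideas come from other fields. The passage between convergence at a common eventual rate and continuity on countably many closed pieces is due to Császár and Laczkovich [11]. Evaluating a long sum with a few reusable states resembles the register construction for narrow neural networks [12]. The point $P_k$ is an instance of Sellke's functional Steiner point [13].

## V. Examples

The two games simulated in [1] are examined here analytically.

**Example 1 (Energy consumption game).** This five-player game has the constant Jacobian $A=2.1I+0.1\,1_51_5^\top$. On a connected undirected graph, the static-gain algorithm of [1], with gains $c,\kappa>0$, has the error dynamics
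$$\dot{\mathbf e}=-\Big(c+\frac1{T-t}\Big)M\mathbf e,\qquad M=\mathcal R^\top\mathcal R(I\otimes A)+\kappa\mathbf L.$$
The matrix $M$ is self-adjoint and positive definite for the inner product defined by $I\otimes A$. For nonzero $v\perp1_5$, its Rayleigh quotient at $1_5\otimes v$ is $2.1/5$. Its smallest eigenvalue $\lambda$ thus lies in $(0,0.42]$ for every $\kappa$.

Along a corresponding eigenvector, $\mathbf e(t)=e^{-c\lambda t}(1-t/T)^\lambda\mathbf e(0)$. The state velocity therefore diverges like $(T-t)^{\lambda-1}$. Under (1), it tends to zero faster than every power of $T-t$.

**Example 2 (Non-quadratic game).** The costs printed in [1, Example 2] give
$$F(x)=\Big(\sum_{j=1}^5x_j,\ \tfrac14e^{x_2/2}+x_4,\ x_3,\ 1+2x_4,\ 2x_5-5\Big).$$
This map is not Lipschitz. It is not monotone either, since the leading $2\times2$ minor of its symmetrized Jacobian is $\frac18e^{x_2/2}-\frac14$, which is negative at $x_2=0$. The theorems of [1] therefore do not apply. The map is analytic and has a unique zero, so Theorem 2 reaches this NE at time $T$ with a smooth input.

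## VI. Conclusion

For well-posed algorithms and Lipschitz games, prescribed-time NE seeking with bounded inputs is possible exactly on countable unions of stable classes. On a strongly connected digraph, every such class has a finite-dimensional fully distributed solution with smooth inputs. One algorithm handles all analytic games that have an NE and costs convex in the players' own actions. For smooth Lipschitz strictly monotone games, a well-posed algorithm can guarantee integrable inputs but cannot guarantee $L^p$ inputs for any $p>1$. Discontinuous feedback, noisy gradients and efficient schedules for structured nonmonotone games remain to be studied.
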